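# The Price of a Large Model: Optimal Client–Server Regret Trade-offs in Budgeted Federated Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Ghari and Shen (2024), a client's limited memory serves two purposes: finding its own best model and helping a server fine-tune all models. Their bounds for both tasks grow as the square root of one bin-packing number. This paper shows that the number plays different roles in the two tasks. A client can reduce its effect to a logarithm, and the logarithm is unavoidable. The server must pay the square root unless clients sacrifice their own accuracy. Lower bounds and a matching algorithm determine all simultaneously achievable client and server regrets up to universal constants. The result covers unequal model sizes, unequal memories, limited bandwidth and periodic communication, provided the $K$ models together occupy at least $\max\{2,\ln K\}$ times each client's memory. An example shows that a condition of this kind is needed.

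## 1 Introduction

An edge device can rarely hold every model that might suit its data. Ghari and Shen (2024) therefore keep a dictionary of $K$ models at a server. Every $n$ rounds, each of $N$ clients downloads a subset that fits its memory, predicts with it, and may upload updates. Over $T$ rounds, with identical memories, their algorithm has client regret $O(\sqrt{\mu nT\ln K})$ and server regret $O(\sqrt{\alpha\mu nT})$. Here $\alpha$ counts the groups of clients that share the uplink. The packing number $\mu$ counts the downloads needed to go through the dictionary while the largest model stays in memory.

The number $\mu$ can be far larger than the ratio $\kappa$ of dictionary size to memory. This happens when one model nearly fills the device. A client that favors this model then has little room to examine or train the others, and evicting it costs accuracy. This raises the question: *which client and server regrets can be achieved together, and who has to pay for $\mu$?*

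The answer, up to universal constants and for $\max\{2,\ln K\}\le\kappa\le T/n$, is that client regret $r\le T$ and server regret $s$ are jointly achievable exactly when

$$
r\gtrsim \sqrt{\kappa T}+n\kappa\ln\frac{2\min\{\mu,T/n\}}{\kappa},
\qquad
s\gtrsim\sqrt{nT\Big(1+\beta+\frac{\min\{\mu,\kappa T/r\}}{N}\Big)},
$$

where $\beta$ is the bandwidth needed to upload the dictionary divided by the bandwidth available. Section 4 gives the version for unequal memories.

Two features of this answer have no counterpart for models of equal size. First, a client must repeatedly evict a large model that has been the best in every round so far, which produces the logarithm. Second, the clients' optimum and the server's optimum are in general incompatible.

## 2 Problem Statement

Model $k\in[K]$ has storage cost $c_k>0$, upload cost $b_k>0$ and parameter $\theta_k$. Client $i\in[N]$ has memory $B_i$, and the uplink has capacity $E$. Let $F_{ik,t}(\theta)$ be the loss of model $k$ with parameter $\theta$ on the sample of client $i$ at round $t$. An *instance* is a collection of such functions, fixed in advance.

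The $T=nU$ rounds form $U$ blocks of length $n$. Parameters are constant within a block, which proceeds as follows.

1. Each client $i$ stores a set of models of total storage cost at most $B_i$.
2. In each round it predicts with a stored model $I_{i,t}$ and then observes $F_{ik,t}$ for every stored $k$. Samples are not kept for models downloaded later.
3. Clients upload updates of stored models, at total upload cost at most $E$. The server may change $\theta_k$ only if it receives an update of model $k$.

With $\theta_{k,t}$ the parameter in use at round $t$, the worst-case regrets of an algorithm are

$$
\mathcal R_i=\sup\max_k\ \mathbb E\sum_{t=1}^T\big[F_{iI_{i,t},t}(\theta_{I_{i,t},t})-F_{ik,t}(\theta_{k,t})\big],
$$

$$
\mathcal S=\sup\max_{k,\theta}\ \mathbb E\,\frac1N\sum_{i=1}^N\sum_{t=1}^T\big[F_{ik,t}(\theta_{k,t})-F_{ik,t}(\theta)\big],
$$

where the suprema range over instances.

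Let $g$ be a model of largest storage cost. Let $m^*_{ij}$ be the least number of bins of capacity $B_i-c_j$ that hold all models other than $j$. Define

$$
\mu_i=\max_j m^*_{ij},\qquad \kappa_i=\frac{\sum_k c_k}{B_i},\qquad \beta=\frac{\sum_k b_k}{E},\qquad \Lambda_i=\ln\frac{2\min\{\mu_i,U\}}{\kappa_i},\qquad H_i=\kappa_i+\ln K .
$$

Given regret allowances $r_i\in(0,T]$, put

$$
\nu_i=\min\Big\{\mu_i,\frac{\kappa_iT}{r_i}\Big\},\qquad 
s(r)=\sqrt{nT\Big(1+\beta+\frac1{N^2}\sum_{i=1}^N\nu_i\Big)} .
$$

## 3 Model Selection and Fine-Tuning Beside a Large Model

This section describes the algorithm that attains the lower bounds. Its feasibility rests on the assumptions of Section 4, chiefly that any two distinct models fit together.

### 3.1 Model Selection

Fix a client, omit its index, and rescale so that $B=1$. Call the models other than $g$ *small*, and set

$$
V=\kappa-c_g,\qquad \epsilon=\min\{1-c_g,\tfrac12\},\qquad \phi=\max\{\epsilon,\tfrac{\kappa}{2U}\},\qquad \tau=\sqrt{T/H},\qquad A=12000 .
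$$

Constants are not optimized. Every small model costs at most $\epsilon$. The routine $\mathrm{Sample}(x,a)$ of Appendix A returns a set of small models of total cost at most $a$ that contains each $k$ with probability $x_k/3$. A scalar $x$ stands for a constant vector.

The client keeps loss estimates $Z\in\mathbb R^K$ and a *level* $\sigma\in[\phi,1]$. For a probability vector $p$, let

$$
h(\sigma)=A\Big(\frac n\sigma+\frac{\tau}{\sqrt\sigma}\Big),\qquad 
\Psi_\sigma(p)=h(\sigma)\Big(\sum_k p_k\ln\frac1{p_k}+\sum_{k\ne g}\sqrt{\sigma Vc_kp_k}\Big),
$$

$$
\Phi(Z,\sigma)=\min_p\ \{\langle p,Z\rangle-\Psi_\sigma(p)\}.
$$

The minimizer $p(Z,\sigma)$ is unique, strictly positive and continuous in $\sigma$. At the start of a block, the level is lowered by the rule

$$
\sigma\leftarrow\max\big\{v\in[\phi,\sigma]:\ v\le\max\{1-p_g(Z,v),\phi\}\big\}. \tag{1}
$$

Let $p=p(Z,\sigma)$, and let $\bar p$ be $p$ conditioned on the small models. Define

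$$
\delta=1-p_g,\qquad d=\max\{\delta,\phi\},\qquad \gamma=\frac1{n+\tau\sqrt d},\qquad x_k=\min\Big\{1,\frac12\sqrt{\frac{p_k}{dVc_k}}\Big\}\quad(k\ne g).
$$

Then $\sigma\le d$, and $\sum_{k\ne g}c_kx_k\le\frac12$ by the Cauchy–Schwarz inequality. The client picks one of four modes uniformly at random. It stores the models named in that mode and makes all draws independently.

**Duel.** Draw $I,I'\sim p$. During the block, predict by exponential weights on this pair, with rate $\gamma$ and equal initial weights.

**Probe.** There are two cases.

- If $d=\epsilon$, predict with $I\sim p$. When $I=g$, put $J=g$ and also store $X=\mathrm{Sample}(\epsilon x,\epsilon)$.
- If $d>\epsilon$, then with probability $d$ predict with $J\sim\bar p$ and also store $X=\mathrm{Sample}(x,\frac12)$. With the remaining probability predict with $g$.

**Bridge.** Store $g$ and $J\sim\bar p$. Predict with $J$ with probability $\delta$, and with $g$ otherwise.

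**Serve.** Follow Section 3.2.

Let $L_k\in[0,n]$ be the total loss of model $k$ in the block. Let $q_k$ be the probability that the mode is Probe and a set $X$ containing $k$ is drawn. It equals $p_g\epsilon x_k/12$ if $d=\epsilon$ and $dx_k/12$ otherwise, so $q_k\ge dx_k/24$. The client adds to $Z$ a vector $z$ whose entries are zero except for

$$
z_k=\frac{L_k-L_J}{q_k}\quad(\text{Probe},\ k\in X),\qquad z_g=4(L_g-L_J)\quad(\text{Bridge},\ d>\epsilon). \tag{2}
$$

### 3.2 Model Fine-Tuning

In the Serve mode the client stores a model $I$, with which it predicts, and a set $X$. It takes one of three options uniformly at random.

1. Take $I\sim p$ and $X=\{g\}$.
2. Take $I\sim p$ and $X=\mathrm{Sample}(\epsilon/V,\epsilon)$.
3. With probability $r/T$, take $I\sim\bar p$ and $X=\mathrm{Sample}(\frac1{2V},\frac12)$. Otherwise take $I\sim p$ and $X=\emptyset$.

Let $\pi_k$ be the probability that the mode is Serve and $k\in X$. Then $\pi_g=1/12$, and for small $k$ Lemma 4 gives

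$$
\pi_k=\frac1{36}\Big(\frac\epsilon V+\frac r{2VT}\Big)\ge\frac1{72}\Big(\frac1\mu+\frac r{\kappa T}\Big)\ge\frac1{72\nu}.
$$

Let $o_i=1/(72\nu_i+N\beta)$. Client $i$ *offers* each $k\in X$ with probability $o_i/\pi_k$, and offers nothing in the other modes. Thus it offers every model with probability exactly $o_i$.

As in Ghari and Shen (2024), the server packs the clients into $\alpha$ groups whose offers fit the uplink, and draws one group uniformly. Here the packing uses the merging rule of Appendix A. Let $\nabla_{ik}$ be the sum of client $i$'s subgradients for model $k$ over the block. The server computes

$$
\hat\nabla_k=\frac\alpha N\sum_{i\text{ in the drawn group, offering }k}\frac{\nabla_{ik}}{o_i},\qquad \theta_k\leftarrow\Pi\Big(\theta_k-\frac{2}{G\sqrt U}\hat\nabla_k\Big), \tag{3}
$$

where $\Pi$ projects onto the unit ball and $G^2=7n^2(1+N^{-2}\sum_i1/o_i)$.

> **Algorithm 1.** Every client starts with $Z=0$ and $\sigma=1$. In each block:
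> 1. Each client applies (1), draws a mode and downloads its models.
> 2. Each client predicts for $n$ rounds, applies (2) and announces its offer.
> 3. The server draws a group and applies (3).

## 4 Regret Analysis

The analysis uses four assumptions.

**(a1)** Each $F_{ik,t}$ is convex and 1-Lipschitz on the Euclidean unit ball, with values in $[0,1]$. The dimension is unrestricted.

**(a2)** $c_j+c_k\le B_i$ for all $i$ and all $j\ne k$.

**(a3)** Every set that a client can store has upload cost at most $E$.

**(a4)** $2\le\kappa_i\le U$ for all $i$.

Ghari and Shen write (a2) without excluding $j=k$, but their algorithm and proofs use only distinct pairs. The weaker form adopted here is what allows a model to exceed half of the memory. Assumption (a3) ensures that a single client fits the uplink, which their grouping step also needs.

**Theorem 1.** *For all costs and budgets satisfying (a2)–(a4), every algorithm obeys the following bounds over the instances satisfying (a1), even if all parties share their observations for free.*

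*(i) For every client, $\mathcal R_i\ge\frac1{86}\big(\sqrt{\kappa_iT}+n\kappa_i\Lambda_i\big)$.*

*(ii) If $\mathcal R_i\le r_i\le T$ for all $i$, then $\mathcal S\ge s(r)/160$.*

*Proof.* See Appendix B.

**Theorem 2.** *Under (a1)–(a4), for any $r_1,\dots,r_N\in(0,T]$, Algorithm 1 achieves*

$$
\mathcal R_i\le r_i+O\big(\sqrt{H_iT}+nH_i\Lambda_i\big)\ \text{ for all } i,\qquad \mathcal S\le O(s(r)),
$$

*with universal constants.*

*Proof.* See Appendix C.

When $\kappa_i\ge\ln K$ one has $H_i\le2\kappa_i$, so the theorems match. The achievable targets $(r_1,\dots,r_N,s)$ are then, up to constants, those with

$$
r_i\gtrsim\sqrt{\kappa_iT}+n\kappa_i\Lambda_i\ \text{ for all }i,\qquad s\gtrsim s(r). \tag{4}
$$

If no model exceeds half of the memory, then $\mu_i\le4\kappa_i$ and the two objectives do not conflict. In general, identical clients with allowance $r\ge\kappa T/\mu$ face the constraint

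$$
r\,\mathcal S^2\gtrsim\kappa nT^2/N .
$$

For example, take unit memories, one model of size $1-\epsilon$ and $K-1$ models of size $\epsilon$, with $\epsilon$ chosen so that $\kappa=\ln K$. Then $\mu=K-1$. For $\ln K\le U<K$, the earlier client bound is no better than $T$, while the optimum is $O(\sqrt{T\ln K}+n\ln^2K)$. If $n=1$ and all clients attain their optimal order, the server's regret must be $\Omega(T^{3/4}/\sqrt N)$. Clients that disregard their own regret can bring it down to $O(\sqrt{T\ln K})$.

For $\kappa_i<\ln K$, the client bounds differ by a factor of at most $O(H_i/\kappa_i)$, and the exact rate is not determined here. The next theorem shows that (4) can fail in this range.

**Theorem 3.** *For every $U\ge4$ and $n\ge1$, there are costs satisfying (a2)–(a4) with $N=1$, $\kappa_1=2$ and $K=(16U)^U+1$ for which every algorithm has $\mathcal R_1\ge\sqrt{nT}/64$.*

*Proof.* See Appendix D.

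For $n=U^2$ this bound has order $U^{5/2}$, whereas $\sqrt{H_1T}+n\kappa_1\Lambda_1=O(U^2\ln U)$. Hence $H_i$ cannot be replaced by $\kappa_i$ in the term $nH_i\Lambda_i$ of Theorem 2.

**Challenges of Obtaining (4).** While the large model leads, the small ones are observed at a rate proportional to their total weight $\delta$, which may be tiny. A fixed learning rate suited to the worst $\delta$ loses a power of $\mu$. Rule (1) slows learning only when $\delta$ has already fallen to the level $\sigma$. At that moment the regularizer is small, so all slowdowns together cost only $O(H\int_\phi^1h)$. This integral gives the logarithm. In the lower bound, the difficulty is that a client can gain negative regret by switching within a block. The instances are therefore built to account for those gains.

## 5 Related Works and Discussions

**Budgeted Federated Model Selection.** The problem and the packing number come from Ghari and Shen (2024), who prove no lower bounds. Their Appendix D fixes the prediction model throughout a block. Section 2 allows switching among stored models, which needs no further downloads. If switching is forbidden, each block acts as one round. Applying Theorems 1 and 2 with horizon $U$ and scaling by $n$ then turns the first condition of (4) into $r_i\gtrsim\sqrt{\kappa_inT}$ and leaves the second unchanged. Li et al. (2024) show that collaboration reduces the cost of sampling models by a factor $\sqrt N$, and they prove lower bounds. They consider one regret summed over clients and a limit on the number of models evaluated.

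**Limited Advice.** Seldin et al. (2014) determine the regret of observing a fixed number of experts per round, up to a logarithm. Amin et al. (2015) attach costs to experts. The term $\sqrt{\kappa T}$ is of this familiar kind, and its lower bound adapts Auer et al. (2002). The main new claims here concern the factor $\Lambda_i$, the joint region (4) and Theorem 3.

**Holding Several Models.** Shi et al. (2022) discovered that free switching between two held arms gives $O(\sqrt T)$ regret despite loading costs. Related benefits appear in Bhaskara et al. (2023) and Asi et al. (2026). These works limit the number of experts rather than their total size. The Duel mode borrows from Saad and Blanchard (2023) the idea of cancelling estimation variance with two independent draws. Estimating loss differences follows Thune and Seldin (2018), and square-root sampling follows Avner et al. (2012). Hybrid regularizers are used by Zimmert and Seldin (2020). Rule (1) is in the spirit of Agarwal et al. (2017), and the hidden change in Appendix B resembles the argument of Garivier and Moulines (2011).

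**Competing Objectives and Limited Updates.** Simchi-Levi and Wang (2023) find a trade-off of similar shape between regret and estimation error in bandits. In (4), the conflict is governed by the memory left beside the largest model. The terms $\sqrt{nT}$ and $\sqrt{\beta nT}$ parallel the rates for batched and switching-constrained convex optimization (Qiao and Wu, 2026; Chen et al., 2020).

## 6 Conclusion

The packing number costs a client a logarithm. It costs the server a square root, unless clients give up accuracy at the rate stated in (4). Two questions remain open: the exact client rate when $\kappa_i<\ln K$, and the server rate in a fixed dimension, since the instances below use dimension up to $NU$.

## A Packing and Sampling

**Merging rule.** Items of size at most $a$ and total size $C$ fit into at most $\max\{1,2C/a\}$ bins of capacity $a$. To see this, merge bins while two of them fit together. If $m\ge2$ bins remain, every pair has total size above $a$, so $C>ma/2$.

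Fix a client and use the notation of Section 3.1. Let $w_k=c_k/V$ for small $k$ and $w_g=0$. This probability vector is the same for all clients.

**Lemma 4.** *A storable set has $w$-weight at most $2/\kappa$, and at most $2/\mu$ if it contains $g$. Moreover,*

$$
\kappa\le\mu\le\frac{2V}{1-c_g},\qquad \frac\epsilon V\ge\frac1{2\mu},\qquad \phi\ge\frac1K,\qquad \ln\frac1\phi\le2\Lambda .
$$

*Proof.* Replacing $j$ by $g$ in a packing of the small models adds $c_g-c_j$ to one bin. Hence $m_j^*\le m_g^*$, and $\mu=m_g^*$. Since $V\ge\kappa-1\ge\kappa/2\ge1$, counting volume and applying the merging rule give

$$
\kappa\le\frac V{1-c_g}\le\mu\le\frac{2V}{1-c_g}.
$$

The two weight bounds follow. The bound on $\epsilon/V$ follows from $1-c_g\le2\epsilon$. Next, $1\le V\le K\epsilon$ gives $\phi\ge1/K$. Finally, $1/\phi\le4\min\{\mu,U\}/\kappa$ and $\Lambda\ge\ln2$. ∎

**Lemma 5.** *Suppose $c_k\le a$ and $x_k\in(0,1]$ for all small $k$, and $\sum_{k\ne g}c_kx_k\le a$. Then there is a random set $\mathrm{Sample}(x,a)$ of cost at most $a$ that contains each small $k$ with probability $x_k/3$.*

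*Proof.* Order the models by decreasing $x_k$. Fill bins of capacity $a$ in this order, opening a new bin whenever the next model does not fit. Let $t_j$ be the largest $x_k$ in bin $j$.

Bin $j$ and the first model of bin $j+1$ together cost more than $a$, and all these models have $x_k\ge t_{j+1}$. Each model lies in at most two such collections. Thus $a\sum_{j\ge2}t_j\le2a$, and $\sum_jt_j\le3$.

Select bin $j$ with probability $t_j/3$, and the empty set with the remaining probability. Keep each member $k$ of the selected bin with probability $x_k/t_j$. ∎

## B Proof of Theorem 1

### B.1 Client Regret

Fix a client and write $\mathcal R=\mathcal R_i$. Losses in this subsection do not depend on $\theta$, and all other clients have zero losses. Let $v_k=c_k/\kappa$. Every storable set has $v$-weight at most $1/\kappa\le1/2$.

**The square-root term.** Under $P_0$, let all losses be independent Bernoulli$(1/2)$ variables. Under $P_k$, lower the mean of model $k$ by $\Delta=\frac16\sqrt{\kappa/T}$. Let $T_k$ count the rounds in which $k$ is stored. For the laws of the observed history, the chain rule gives $\mathrm{KL}(P_0\|P_k)\le4\Delta^2\,\mathbb E_0T_k$. Since $\sum_kv_kT_k\le T/\kappa$, the inequalities of Pinsker and Jensen yield

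$$
\sum_kv_k\,\mathrm{TV}(P_0,P_k)\le\sqrt{2\Delta^2T/\kappa}\le\tfrac14 .
$$

Thus $\sum_kv_kP_k(I_t=k)\le\frac12+\frac14$ in every round, and

$$
\mathcal R\ge\Delta T/4=\sqrt{\kappa T}/24. \tag{5}
$$

**A first search.** Draw $k\sim v$, give it loss 0, and give all other models loss 1. Until $k$ is stored, the run agrees with the run in which all losses are 1. So $k$ is stored during the first $\lfloor\kappa/2\rfloor$ blocks with probability at most $1/2$. Therefore

$$
y:=2\mathcal R/n\ \ge\ \lfloor\kappa/2\rfloor\ \ge\ \max\{1,\kappa/4\}. \tag{6}
$$

**Repeated searches.** In the *null instance*, $g$ always has loss $1/2$ and every small model has loss 1. Let $M=\min\{\mu,U\}$. Take an integer $u$ with $y<u\le M/32$, and call blocks $u+1,\dots,5u$ its *window*.

On the null instance, each small model $k$ is stored during the window with probability at least $1/2$. Suppose not. Alter the instance so that $k$ has loss 0 in the window and all losses are 0 afterwards. The probability that $k$ is never stored in the window is unchanged, so it exceeds $1/2$. The client loses at least $nu/2$ before the window, and a further $2nu$ if it misses $k$. Model $k$ loses $nu$ in total. The regret is then at least $nu/2+nu-nu=nu/2>\mathcal R$, a contradiction.

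Hence, on the null instance, the $w$-weights of the sets stored in the window sum to at least $1/2$ in expectation. By Lemma 4, blocks that contain $g$ contribute at most $4u\cdot2/\mu\le1/4$, and any other block contributes at most $2/\kappa$. So $g$ is absent from at least $\kappa/8$ blocks of the window in expectation. Each such block costs regret $n/2$, and no round of the null instance has negative regret.

Let $u$ range over the powers of 5 in $(y,M/32]$. Their windows are disjoint, so

$$
y\ge\frac\kappa8\Big(\log_5\frac M{32y}-1\Big).
$$

With $\xi=y/\kappa\ge1/4$, this says $2M/\kappa\le320\,\xi\,5^{8\xi}$. Since $\ln(320\xi)\le18\xi$ for $\xi\ge1/4$, it follows that $\Lambda\le31\xi$. Thus $\mathcal R\ge n\kappa\Lambda/62$, which together with (5) proves (i).

### B.2 Server Regret

Both constructions use the losses $\frac12+\frac14|\theta(j)-\zeta\Delta|$, where $\theta(j)$ is one coordinate, $\zeta=\pm1$ and $0<\Delta\le1$. These satisfy (a1).

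**Memory.** By (6), $\nu_i\le8U$, so $\ell_i=\lceil\nu_i/48\rceil\le U$. Divide client $i$'s blocks into $m_i=\lfloor U/\ell_i\rfloor\ge U/(2\ell_i)$ segments of $\ell_i$ consecutive blocks. Give each segment of each client its own coordinate, and put

$$
\Delta_i=\frac{\ell_i}{\sqrt{U\sum_{i'}\ell_{i'}}}\le1 .
$$

Model $g$ always has loss 0. In a segment of client $i$, each small model has the loss above, with that segment's coordinate and $\Delta=\Delta_i$. The signs are uniform and independent across models and segments. In leftover blocks, small models have loss $1/2$. Since $\sum_im_i\Delta_i^2\le1$, each small model has a parameter in the unit ball whose loss is always $1/2$.

A block without $g$ costs client $i$ regret at least $n/2$. There are therefore at most $2r_i/n$ such blocks in expectation. If $Q_{ik}$ counts the blocks in which client $i$ stores $k$, Lemma 4 gives

$$
\sum_kw_k\,\mathbb EQ_{ik}\le\frac{2U}{\mu_i}+\frac{4r_i}{n\kappa_i}\le\frac{6U}{\nu_i}. \tag{7}
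$$

Call a block of a segment *blind* for $(i,k)$ if client $i$ has not stored $k$ earlier in that segment. At the start of a blind block, nobody has observed a function that depends on the current sign. The sign is therefore uniform given the history, and the expected excess loss per round is at least $\Delta_i/4$.

If $\ell_i=1$, every block is blind. If $\ell_i\ge2$, then $\ell_i\le\nu_i/24$ and $m_i\ge12U/\nu_i$. At least $m_i-Q_{ik}$ segments are entirely blind. By (7), in both cases the expected number of blind blocks, averaged over $k\sim w$, is at least $\ell_im_i/2\ge U/4$. Hence

$$
\mathcal S\ge\frac1N\sum_i\frac U4\cdot\frac{n\Delta_i}4=\frac{\sqrt{nT\sum_i\ell_i}}{16N}\ge\frac{\sqrt{nT\sum_i\nu_i}}{112N}. \tag{8}
$$

**Bandwidth.** The merging rule and (a3) give $\beta\le2\kappa_i\le2U$. Let $\ell=\lceil\beta/4\rceil\le U$ and $\Delta=\sqrt{\ell/U}$. Give all clients the same losses, built from $\lfloor U/\ell\rfloor$ segments of $\ell$ blocks. Each segment has its own coordinate and an independent sign for every model, now including $g$. Leftover losses are $1/2$. Again each model has a parameter whose loss is always $1/2$.

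Give model $k$ the weight $b_k/\sum_jb_j$. At the start of a segment, the models with $|\theta_k(j)-\zeta\Delta|\ge\Delta$ have expected weight at least $1/2$. The models updated at the end of one of its first $\ell-1$ blocks have weight at most $(\ell-1)/\beta\le1/4$, however the uploads are chosen. So models of expected weight at least $1/4$ have excess loss at least $\Delta/4$ throughout the segment. The segments cover at least $T/2$ rounds and $5\ell\ge1+\beta$, so

$$
\mathcal S\ge T\Delta/32\ge\sqrt{nT(1+\beta)}/72. \tag{9}
$$

The larger of (8) and (9) is at least $s(r)/160$, which proves (ii). ∎

## C Proof of Theorem 2

Fix a client and a block, and condition on the past. The vector $L$ is then fixed. Write

$$
W=\sum_{j,k}p_jp_k(L_j-L_k)^2=2\operatorname{Var}_p(L),\qquad 
\Gamma(z)=\langle p,z\rangle-\Phi(Z+z,\sigma)+\Phi(Z,\sigma).
$$

The first two lemmas show that the gain from duels pays for the estimation error. The third bounds the cost of lowering the level.

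**Lemma 6.** *The client's expected loss in the block is at most*

$$
\langle p,L\rangle-\frac{\gamma W}{40}+\frac n\tau+\frac{n\kappa}U+\frac{nr}T .
$$

*Proof.* In a duel, the exponential-weights inequality (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2) bounds the expected loss, given $I$ and $I'$, by

$$
-\frac1\gamma\ln\frac{e^{-\gamma L_I}+e^{-\gamma L_{I'}}}2+\frac{\gamma n}8
=\frac{L_I+L_{I'}}2-\frac1\gamma\ln\cosh\frac{\gamma(L_I-L_{I'})}2+\frac{\gamma n}8 .
$$

The last term can be dropped when $I=I'$. Also $\Pr(I\ne I')\le2\delta$ and $\delta\gamma\le1/\tau$. Since $\gamma n\le1$ and $\ln\cosh v\ge2v^2/5$ for $|v|\le1/2$, a duel has expected loss at most $\langle p,L\rangle-\gamma W/10+n/\tau$. Duels occur with probability $1/4$.

In the Bridge mode the prediction has law $p$. In the Serve mode its law is within $r/T$ of $p$ in total variation. In the Probe mode its law is $p$ unless $d>\max\{\delta,\epsilon\}$. In that case $d=\kappa/(2U)$ and the distance is at most $d$. ∎

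**Lemma 7.** *The difference $\mathbb Ez_k-L_k$ does not depend on $k$, and $\mathbb E\,\Gamma(z)\le\gamma W/40$.*

*Proof.* Let $\rho$ be the point mass at $g$ if $d=\epsilon$, and let $\rho=\bar p$ otherwise. By (2), $\mathbb Ez_k=L_k-\langle\rho,L\rangle$ for every $k$, including $g$.

Put $y_k=\sqrt{\sigma Vc_k/p_k}$ for small $k$, put $y_g=0$, and let $\eta_k=1/[h(\sigma)(1+y_k/4)]$. The first step is to show that

$$
\Gamma(z)\le\tfrac32\sum_kp_k\eta_kz_k^2\qquad\text{whenever }\eta_k|z_k|\le\tfrac16\text{ for all }k. \tag{10}
$$

Since $p$ is an interior minimizer, $\Gamma(z)=\max_{p'}\sum_k[(p_k-p_k')z_k-D_k]$. Here $D_k$ is the Bregman divergence of the $k$-th coordinate of $-\Psi_\sigma$ between $p'_k$ and $p_k$. On $(0,2p_k]$, that coordinate has second derivative at least $1/(3p_k\eta_k)$.

Write $p_k'=(1+v)p_k$. For $v\le1$, it follows that $D_k\ge p_kv^2/(6\eta_k)$, so the $k$-th summand is at most $\frac32p_k\eta_kz_k^2$. For $v\ge1$, convexity gives $D_k\ge p_kv/(6\eta_k)$, so the summand is at most zero. This proves (10).

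Because $\sigma\le d\le1$,

$$
h(\sigma)\ge h(\sigma)\sqrt{d\sigma}\ge\frac A\gamma,\qquad 
\frac1{x_k}=\max\Big\{1,2y_k\sqrt{\frac d\sigma}\Big\}\le8\sqrt{\frac d\sigma}\Big(1+\frac{y_k}4\Big).
$$

Hence $\eta_k\le\gamma/A$ for all $k$, and $\eta_k/q_k\le192\gamma/A$ for small $k$. As $\gamma n\le1$, the condition in (10) holds in each use below.

The Probe mode contributes to $\mathbb E\Gamma$ at most

$$
\frac{288\gamma}A\sum_{k\ne g}p_k\,\mathbb E_{J\sim\rho}(L_k-L_J)^2 .
$$

If $d=\epsilon$, then $p_g\ge1/2$ and the sum is at most $W/(2p_g)\le W$. Otherwise the sum equals $2\delta\operatorname{Var}_{\bar p}(L)$, which is at most $W$ by the law of total variance.

For the Bridge mode, note that $\Gamma$ is unchanged when a constant is added to all entries of $z$. Applying (10) to both $z$ and $z-z_g\mathbf 1$ gives $\Gamma(z)\le\frac{3\gamma}{2A}\min\{\delta,1-\delta\}z_g^2$. This mode therefore contributes at most

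$$
\frac{6\gamma}A\cdot2\delta(1-\delta)\,\mathbb E_{J\sim\bar p}(L_g-L_J)^2\le\frac{6\gamma W}A .
$$

The other modes have $z=0$, and $294/A\le1/40$. ∎

Let $Z_u$ and $\sigma_u$ be the estimates and the level used in block $u$, with $\sigma_0=1$.

**Lemma 8.** *On every run,*

$$
\sum_{u=1}^U\big[\Phi(Z_u,\sigma_{u-1})-\Phi(Z_u,\sigma_u)\big]\le2AH\Big(n\ln\frac1\phi+2\tau\Big).
$$

*Proof.* Take $v\in(\sigma_u,\sigma_{u-1}]$ and let $p=p(Z_u,v)$. By (1), the small models have total weight below $v$, and $v\ge\phi\ge1/K$. Therefore

$$
\sum_kp_k\ln\frac1{p_k}\le v\ln\frac{eK}v\le v(1+2\ln K),\qquad\sum_{k\ne g}\sqrt{Vc_kp_k}\le V\sqrt v .
$$

Also $|h'(v)|\le h(v)/v$ and $|(\sqrt v\,h(v))'|\le h(v)/\sqrt v$. By the envelope theorem,

$$
\partial_v\Phi(Z_u,v)=-(\partial_v\Psi_v)(p)\le h(v)(1+2\ln K+V)\le2Hh(v).
$$

The intervals $(\sigma_u,\sigma_{u-1}]$ are disjoint subsets of $[\phi,1]$. Integrating over them proves the claim. ∎

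**Client regret.** Fix a model $k$. By Lemmas 6 and 7, the expected regret against $k$ in block $u$ is at most

$$
\mathbb E\big[\Phi(Z_{u+1},\sigma_u)-\Phi(Z_u,\sigma_u)-(Z_{u+1,k}-Z_{u,k})\big]+\frac n\tau+\frac{n\kappa}U+\frac{nr}T .
$$

Sum over $u$, using Lemma 8 and the bounds $\Phi(Z_{U+1},\sigma_U)\le Z_{U+1,k}$ and $-\Phi(0,1)\le AH(n+\tau)$. This gives

$$
\mathcal R\le r+\frac T\tau+n\kappa+AH\Big(5\tau+n+2n\ln\frac1\phi\Big).
$$

The stated bound follows from $\tau=\sqrt{T/H}$, $\Lambda\ge\ln 2$ and Lemma 4.

**Server regret.** Given the past, the offers of different clients are independent, and $\mathbb E\hat\nabla_k=\frac1N\sum_i\nabla_{ik}$. Let $\chi_i$ indicate that client $i$ offers $k$. Since $\|\nabla_{ik}\|\le n$, averaging over the drawn group gives

$$
\mathbb E\|\hat\nabla_k\|^2\le\frac{n^2}{N^2}\sum_{i,j}\frac{\mathbb E[\alpha\chi_i\chi_j]}{o_io_j}.
$$

Condition on the offers of $i$ and $j$. By (a3) they cost at most $2E$ together. The other offers have expected cost at most $\beta E\sum_lo_l\le E$. By the merging rule, the conditional mean of $\alpha$ is at most 7. Hence

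$$
\mathbb E\|\hat\nabla_k\|^2\le7n^2\Big(1+\frac1{N^2}\sum_i\frac1{o_i}\Big)=G^2 .
$$

For every $\theta$ in the unit ball, projected gradient descent with step $\eta$ satisfies (Zinkevich, 2003)

$$
\sum_u\langle\hat\nabla_{k,u},\theta_{k,u}-\theta\rangle\le\frac2\eta+\frac\eta2\sum_u\|\hat\nabla_{k,u}\|^2,
$$

where $u$ indexes blocks. Take expectations, use convexity and set $\eta=2/(G\sqrt U)$. The result is

$$
\mathcal S\le2G\sqrt U=2\sqrt{7nT\Big(1+\beta+\frac{72}{N^2}\sum_i\nu_i\Big)}=O(s(r)).\qquad∎
$$

## D Proof of Theorem 3

Let $B_1=E=1$, $b_k=c_k$ and $\epsilon=1/(K-2)$. Give $g$ the cost $1-\epsilon$ and every other model the cost $\epsilon$. Then $\kappa_1=2$, and only one small model fits beside $g$. Index the small models by the sequences $a\in[16U]^U$.

Fix $\zeta=\pm1$ and let $\Delta=1/(8\sqrt U)$. Draw a uniform sequence $\omega\in[16U]^U$ and independent variables $Y_u\sim\mathrm{Bernoulli}(\frac12+\zeta\Delta)$. Throughout block $u$, model $g$ has loss $1/2$. Model $a$ has loss $Y_u$ if $a_u=\omega_u$, and loss 1 otherwise. In particular, model $\omega$ has loss $Y_u$ in every block.

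Let $\mathcal G_u$ be the event that $g$ is stored in block $u$. The pair $(\omega_u,Y_u)$ is independent of the set stored in that block. On $\mathcal G_u$, a stored small model matches $\omega_u$ with probability at most $1/(16U)$, so the expected block loss is at least $\frac n2(1-\frac1{16U})$. Off $\mathcal G_u$, every stored model has loss at least $Y_u$, so the expected block loss is at least $n(\frac12+\zeta\Delta)$.

Compare with $g$ when $\zeta=+1$ and with $\omega$ when $\zeta=-1$. Adding the two regrets gives

$$
2\mathcal R_1\ge n\Delta\sum_{u=1}^U\big[P_+(\mathcal G_u^c)+P_-(\mathcal G_u)\big]-\frac n{16}.
$$

The two laws of $(Y_1,\dots,Y_U)$ have relative entropy at most $16U\Delta^2=1/4$. By Pinsker's inequality, each bracket is at least $1/2$. Hence $2\mathcal R_1\ge n(\sqrt U-1)/16\ge n\sqrt U/32$ for $U\ge4$, and $n\sqrt U=\sqrt{nT}$. ∎
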